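# Store or Explode: Memory Lower Bounds for Large-Scale GNN Training via Embedding Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for graph neural networks (GNNs), such as VR-GCN, GNNAutoScale and GraphFM, avoid neighborhood explosion by keeping a historical embedding for every node at every layer. We show that this memory is necessary in the worst case, and we determine the price of compressing it by a factor $\rho$. Consider $K$ smooth layers on an expander with $n$ nodes and neighborhoods of size $D$. With memory below a constant fraction of one layer, inference and training require $n\,\Omega(\min\{D,\rho\})^K$ layer evaluations. Feature momentum with one sampled neighbor solves the same instances in polynomial time. With more memory, the overhead of a mini-batch step is still $2^{\Omega(\rho)}$, until a step costs $\Omega(n)$. For bounded degree, the history table of GraphFM therefore has optimal size among methods with constant overhead, up to word length. The bounds hold for arbitrary randomized algorithms, whatever they store. Exponential cost also occurs on bounded-degree graphs without small balanced separators, even when the weights can be read.

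## 1 Introduction

A message-passing GNN computes the embedding of a node from those of its neighbors in the previous layer. Unrolling this recursion takes time exponential in the depth, which is known as neighborhood explosion (Hamilton et al., 2017).

A successful remedy is to remember earlier results. VR-GCN (Chen et al., 2018) and GNNAutoScale (Fey et al., 2021) replace deep recursion by lookups in a table of historical embeddings. GraphFM (Yu et al., 2022) updates this table by a moving average, called feature momentum, and obtains good accuracy with a single sampled neighbor. The table has order $nKd$ entries when the width is of order $d$. The analyses of these methods concern what the table makes possible. They leave open whether a better sampler, a small cache or a compressed table could do as well.

We answer this question for worst-case networks. Let an algorithm have $S$ bits of memory, and call

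$$\rho=nKd/S$$

its *compression ratio*. Table 1 summarizes the results on expanders.

**Table 1.** Cost as a function of memory, ignoring word length. The last two rows assume bounded degree.

| Memory | Cost | Result |
|---|---|---|
| $S\le c\,nd$ | $n\,\Theta(\min\{D,\rho\})^K$ in total | Theorem 1 |
| $nd\lesssim S\lesssim nKd$ | Overhead $2^{\Theta(\rho)}$ per step, until a step costs $\Omega(n)$ | Theorem 2 |
| $S\asymp nKd$ | Constant overhead per step | Full history table |

The base of the explosion is thus the smaller of the degree and the compression ratio. Theorem 3 extends the exponential bound to general graphs and to networks drawn independently of the graph. To our knowledge, these are the first lower bounds showing that limited memory forces neighborhood explosion. They use no computational assumptions.

## 2 Related Work

**Sampling methods** keep no per-node state. Sato et al. (2022) bound the cost of neighbor sampling independently of $n$ and exponentially in $K$, and prove optimality for one layer. Multilevel Monte Carlo improves the dependence on accuracy at fixed depth (Syed & Wang, 2023; Şen et al., 2026). A query lower bound alone cannot show that history is needed, since $n(K+1)$ queries always suffice with unlimited memory.

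**Historical embedding methods** include the three above and LMC (Shi et al., 2023). Their guarantees are upper bounds on approximation error or convergence time. VQ-GNN (Ding et al., 2021) replaces stored embeddings by codewords. Our memory model covers all such encodings.

**Pebbling methods** are the closest technical precedent. A pebbling algorithm can only store or discard whole intermediate values, as in checkpointing (Griewank & Walther, 2000). Lengauer & Tarjan (1982) prove a bound of the form $n\,\Omega(nK/s)^K$ for stacks of superconcentrators with $s$ pebbles. Our Lemma 3 adapts their interval induction. Ren & Devadas (2016) prove exponential bounds for stacked expanders.

For random hash functions, prediction arguments reduce general algorithms to pebbling (Dwork et al., 2005; Alwen & Serbinenko, 2015), also when labels are combined by XOR (Blocki et al., 2019). Storage after preprocessing is studied by Dziembowski et al. (2015) and Dryja et al. (2018). We borrow the prediction idea, and the construction in Theorem 3 is a smooth version of hash labeling. The new ingredients are a prediction lemma for approximate real-valued means, which adds up across layers, and the covering-time argument behind Theorem 2.

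**Memory-constrained optimization** has polynomial tradeoffs for convex problems (Marsden et al., 2022; Menart et al., 2026) and exponential ones for feasibility at high accuracy (Yu & Blanchard, 2026). Our exponential cost comes from depth and already occurs for inference at constant accuracy. The union bound over memory states goes back to Borodin & Cook (1982).

## 3 The Memory–Computation Tradeoffs

We first describe the model and the idea of the construction. We then treat total cost, the cost of one mini-batch step, and general graphs.

**Notations.** Let $G$ be an undirected graph on $n$ nodes, and let $\overline{\mathcal N}_v$ consist of $v$ and its neighbors. A *network* consists of features $x_v\in\mathbb R^{2d}$ and layers $f_1,\dots,f_K:\mathbb R^{2d}\to\mathbb R^{2d}$ shared by all nodes. Its embeddings are

$$h^0_v=x_v,\qquad h^k_v=f_k\Big(\frac1{|\overline{\mathcal N}_v|}\sum_{u\in\overline{\mathcal N}_v}h^{k-1}_u\Big).$$

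The class $\mathcal F(L)$ contains the networks whose features and layer outputs have norm at most 3, whose layers are $L$-Lipschitz, and whose Jacobians are $L^2$-Lipschitz. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may differ between occurrences.

A *query* reads one feature, or evaluates one layer and its derivatives at any real vector. The graph is known, and all other computation is free. An algorithm has *memory $S$* if its state before each query is an $S$-bit string. It may also consult the step number and a random tape at no cost. Outputs go to a write-only tape.

We consider two tasks.

- *Inference:* output vectors $\hat h_v$ with $\frac1n\sum_v\|\hat h_v-h^K_v\|\le 1/30$.
- *Training:* output $w$ with $\|\nabla F(w)\|\le 1/(4\sqrt n)$, where $F(w)=\frac1{2n}\sum_v\|w-h_v^K\|^2$.

The second task is the special case of GNN training in which only an output parameter is free and the loss is strongly convex.

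**Assumption 1.** All sets $\overline{\mathcal N}_v$ have size $D\le n/2$, and those of two distinct nodes share at most $D/2$ elements. The matrix $M_{vu}=\mathbb 1[u\in\overline{\mathcal N}_v]$ satisfies $\|M-\frac Dn\mathbf 1\mathbf 1^\top\|\le3\sqrt D$.

For fixed large $D$, almost all $(D-1)$-regular graphs satisfy this assumption (Friedman, 2008). So do non-bipartite Ramanujan graphs of large degree and girth at least five (Lubotzky et al., 1988), whose degree may grow with $n$.

**Motivation of the Construction.** Counting stored embeddings is not enough. Memory may hold partial sums, moving averages or sketches, and a Lipschitz layer needs its input only approximately.

We therefore count information. Each hard layer is a sum of smooth bumps, one near the aggregated input of each node. A query that lands on a bump reveals that node's embedding, and any other query returns zero. Suppose an algorithm lands on many bumps in layer $k$ before it has seen a constant fraction of layer $k-1$. Then it has predicted $\Omega(d)$ bits per bump, and these bits must have come from memory. All layers draw on the same $S$ bits.

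### 3.1 Memory for Inference and Training

**Theorem 1.** *Let $G$ satisfy Assumption 1 with $D\ge C$, and let*

$$d\ge C(K+D)(K\log D+\log n),\qquad 1\le S\le c\,nd.$$

*Suppose an algorithm with memory $S$ solves inference, or training, with probability at least $1/2$ on every network in $\mathcal F(C\sqrt D)$. Then its worst-case number of queries is at least*

$$c\,n\,\big(c\min\{D,\rho\}\big)^K.$$

The proof is in Appendix A.2. The restriction on $S$ is needed, because layer-by-layer evaluation uses $2n$ stored vectors and $n(K+1)$ queries.

Algorithm 1 attains the bound. It is called with $k=K$ and all nodes.

> **Algorithm 1** $\ \mathrm{Stream}(k,\mathcal U)$ with block size $s$
>
> 1. If $k=0$, read and emit $x_v$ for each $v\in\mathcal U$, and return.
> 2. Split $\mathcal U$ into $\lceil|\mathcal U|/s\rceil$ blocks of size at most $s$. For each block $\mathcal B$:
>    - Set one accumulator to zero for each $v\in\mathcal B$.
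>    - Run $\mathrm{Stream}(k-1,\bigcup_{v\in\mathcal B}\overline{\mathcal N}_v)$, adding each emitted vector to the accumulators that need it.
>    - For each $v\in\mathcal B$, apply $f_k$ to its mean and emit the result.

**Proposition 1.** *For $1\le s<n$, Algorithm 1 stores $sK$ vectors and makes at most $2n\min\{D,\lceil n/s\rceil\}^K$ queries.*

With $q$ bits per coordinate, this is $n\,O(\min\{D,q\rho\})^K$. On our hard networks, $q=O(\log(nd))$ suffices. These networks are also easy for feature momentum.

**Proposition 2.** *On the hard networks of Theorem 1, feature momentum with one node and one sampled neighbor per layer computes all embeddings with probability at least $0.9$, using $O(nDK^2\log D\log(nK))$ queries.*

Both propositions are proved in Appendix C. Together with Theorem 1, they separate methods with and without history by a factor exponential in depth.

### 3.2 Memory for In-Batch Nodes

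Two stored layers give polynomial total cost, yet mini-batch methods store all $K$. The next theorem explains why.

A *history scheme* first writes $S$ bits, which may depend arbitrarily on the network and the random tape. A batch $\mathcal B$ of $b$ nodes is then drawn from a fixed distribution with $\Pr[v\in\mathcal B]=b/n$ for all $v$. This covers uniform sampling and sampling of equal-sized clusters. Given the history, the batch and unlimited working memory, the scheme makes queries and outputs estimates $\hat h^k_v$ for all $v\in\mathcal B$ and $1\le k\le K$.

The scheme has *overhead* $\theta$ if this step makes at most $\theta bK$ queries in expectation. Its *score* is

$$\frac1{bK}\,\mathbb E\sum_{k=1}^K\sum_{v\in\mathcal B}\|\hat h^k_v-h^k_v\|.$$

This is the staleness score of Yu et al. (2022), applied to the in-batch estimates and averaged over layers.

**Theorem 2.** *Let $G$ satisfy Assumption 1 with $D\ge C$. Let $d\ge C\log^2n$, $\ 2\le\theta\le cn/(bK)$ and $K\ge C\log\theta$. Suppose a history scheme has overhead $\theta$ and score at most $c$ on every network in $\mathcal F(C\sqrt D)$. Then*

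$$S\ge \frac{c\,nKd}{\log\theta}.$$

The proof is in Appendix A.3. Since the history is arbitrary, the bound holds even with frozen weights and free refreshing between steps.

For a matching scheme, store every $j$-th layer and recompute the rest recursively. This uses $n\lfloor K/j\rfloor$ vectors and has overhead at most $D^j$. For bounded degree, Theorem 2 is therefore tight up to word length.

The order $\sqrt D$ of the Lipschitz constant is also optimal. Under Assumption 1, aggregation multiplies the standard deviation of the embeddings across nodes by at most $3/\sqrt D$. If $L\le\sqrt D/6$, this deviation halves at each layer, as in Oono & Suzuki (2020). One mean vector per layer then gives score at most $3/K$. Up to a constant factor in $L$, history becomes necessary where oversmoothing stops being forced.

### 3.3 Memory for General Graphs

The hard networks above depend on the graph and are accessed by evaluation. Neither property is essential. In a *table network*, each layer is specified by a table of weights, and a query may also read any one table entry.

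**Theorem 3.** *Fix $D$, and allow $c$ and $C$ to depend on it. For every $K$ and every $d\ge C$, there is a distribution of table networks in $\mathcal F(C)$, independent of the edges of the graph, with the following properties.*

*(a) Let the sets $\overline{\mathcal N}_v$ be distinct and have size at most $D$. Suppose every set $A$ with $\lfloor n/4\rfloor\le|A|\le n/2$ has at least $\phi n$ neighbors outside $A$, where $\phi>0$. If $d\ge CK(K+\log n)/\phi$ and $S\le c\,\phi nd$, then inference with success probability $1/2$ requires at least*

$$\lfloor n/4\rfloor\,2^{\lfloor\phi K\rfloor}$$

*queries.*

*(b) On the graphs of Theorem 2, its lower bound holds for these table networks.*

The proof is in Appendix B.

Conversely, small separators do save memory. Suppose deleting a set $X$ leaves components of size at most $y$, and keep history only on $X$. Once its first $k-1$ layers are known, recompute each component up to layer $k-1$ and accumulate the inputs of layer $k$ on $X$. A last pass emits the outputs. This uses $O(|X|K+y)$ vectors and $O(nK^2)$ queries.

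## 4 Conclusion

For worst-case smooth networks on expanders, avoiding neighborhood explosion requires memory comparable to one embedding per node. Mini-batch steps with constant overhead require memory comparable to one embedding per node and layer.

The results have three limitations. The hard layers have many parameters, and we prove nothing for layers $\sigma(Wy)$ with a small known matrix $W$. The constants are large and unoptimized. The upper and lower bounds differ by the word length and, in Theorem 2, by a factor $\log D$.

# Appendix

## A Lower Bounds on Expanders

### A.1 Setting and Lemmas

The unit ball in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Bounding a Gaussian density by its maximum therefore gives, for every fixed $y$,

$$\Pr[\|X-y\|\le a]\le(\sqrt e\,a/\sigma)^d\qquad\text{if } X\sim N(\mu,\sigma^2I/d).\tag{1}$$

Fix an absolute constant $r>0$ with $\ln\frac1{16r^2}\ge 6\cdot288$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,3]$ and 0 on $[4,\infty)$.

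Draw independent vectors $g^k_v$ for $0\le k\le K$ and $\eta^k_v$ for $1\le k\le K$, all from $N(0,I_d/d)$. Define

$$\mu^k_v=\frac1{\sqrt D}\sum_{u\in\overline{\mathcal N}_v}g^{k-1}_u+r\eta^k_v,\qquad x_v=(g^0_v,0),$$

$$f_k(y,y')=\sum_v\chi\Big(\frac{\|\sqrt D\,y-\mu^k_v\|}{r}\Big)\,(g^k_v,\mu^k_v).$$

Let $\mathcal G$ be the event that all $g^k_v,\eta^k_v,\mu^k_v$ have norm at most 2, and that $\|\mu^k_v-\mu^k_{v'}\|\ge1/2$ whenever $v\ne v'$. By Assumption 1, each such difference has variance at least $1/d$ per coordinate. Gaussian concentration and (1) give $\Pr[\mathcal G]\ge1-CKn^2e^{-cd}$. This is at least $0.99$ under the hypotheses of either theorem.

On $\mathcal G$, the bumps of each layer have disjoint supports, so the network lies in $\mathcal F(C\sqrt D)$. Since $r\|\eta^k_v\|\le2r$, induction gives

$$h^k_v=(g^k_v,\mu^k_v)\qquad(k\ge1).$$

An error of at most $r/\sqrt D$ in the aggregated input leaves this output unchanged.

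A query to $f_k$ at $(y,y')$ *hits* $(k,v)$ if $\|\sqrt D\,y-\mu_v^k\|\le4r$. Reading $x_v$ hits $(0,v)$. An answer depends only on the bumps or the feature that the query hits. On $\mathcal G$, each query hits at most one pair.

A *strategy* is a deterministic adaptive sequence of queries with unlimited memory. Let $A_k(t)$ be the set of nodes that its first $t$ queries hit in layer $k$. Define its *lead* in layer $k$ and its total excess lead by

$$u_k=\max\{|A_k(t)|:\ |A_{k-1}(t)|\le n/4\},\qquad U=\sum_{k=1}^K\Big(u_k-\frac{144n}D\Big)_+.$$

For node sets $A$ and $B$, write $M_{A,B}$ for the corresponding submatrix and $M(A,B)$ for the sum of its entries.

**Lemma 1.** *Let $|A|\ge144n/D$, $|B|\le n/4$ and $R=M_{A,B^c}/\sqrt D$. Then*

$$M(A,B^c)\ge D|A|/2\qquad\text{and}\qquad\det(I+RR^\top/r^2)\ge e^{6|A|}.$$

*Proof.* The spectral bound gives

$$M(A,B)\le \frac{D|A||B|}{n}+3\sqrt{D|A||B|}\le\frac{D|A|}4+\frac{D|A|}8,$$

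which proves the first claim.

Put $R'=R-\frac{\sqrt D}n\mathbf 1\mathbf 1^\top$, so that $\|R'\|\le3$. At least $D|A|/2$ entries of $R'$ are at least $1/(2\sqrt D)$. Hence $\|R'\|_F^2\ge|A|/8$.

If $N$ singular values of $R'$ are at least $1/4$, then $|A|/8\le9N+|A|/16$, so $N\ge|A|/144$. The difference $R-R'$ has rank one, and $|A|\ge288$. Thus at least $N-1\ge|A|/288$ singular values of $R$ are at least $1/4$. The determinant is at least $(16r^2)^{-|A|/288}\ge e^{6|A|}$. ∎

**Lemma 2 (Prediction).** *For every strategy with at most $T$ queries and every $\lambda\ge0$,*

$$\Pr[\mathcal G\text{ and }U\ge\lambda]\le(T+1)^{n(K+1)}e^{-d\lambda}.$$

*Proof.* The *schedule* of a run records, for each pair $(k,v)$, the time $\tau(k,v)\in\{1,\dots,T,\infty\}$ of its first hit. The schedule determines $U$, and on $\mathcal G$ its finite values are distinct. There are at most $(T+1)^{n(K+1)}$ schedules. Fix one with distinct finite values and $U\ge\lambda$. It suffices to bound by $e^{-d\lambda}$ the probability that $\mathcal G$ holds and this schedule occurs.

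Consider the following scripted run. Just after query number $\tau(k,v)$ is issued, reveal $g_v^k$, and also $\mu^k_v$ if $k\ge1$. Do so whether or not the query is a hit. Answer every query using only the bumps and features revealed so far, treating the others as zero.

If $\mathcal G$ holds and the true schedule is $\tau$, the two runs agree, by induction on time. So it suffices to bound the probability that every scheduled query of the scripted run hits its pair.

The scripted run reveals a fixed list of jointly Gaussian vectors in a fixed order. Given the earlier revelations, query $\tau(k,v)$ is determined, and $\mu^k_v$ is Gaussian with a deterministic covariance $\sigma_{k,v}^2I/d$. By (1), the conditional probability of the hit is at most

$$\min\{1,(4\sqrt e\,r/\sigma_{k,v})^d\}.$$

The probability that all hits occur is at most the product of these bounds.

Fix $k$ with $u_k>144n/D$ and a time $t$ attaining $u_k$. Put $A=A_k(t)$ and $B=A_{k-1}(t)$. The families $(g^{k-1},\mu^k)$ for different $k$, together with $g^K$, are independent. Before a node $v\in A$ is hit, the only members of the $k$-th family that have been revealed are some $g_u^{k-1}$ with $u\in B$ and the centers $\mu_{v'}^k$ of earlier nodes $v'\in A$.

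Conditioning on all $g_u^{k-1}$ with $u\in B$ can only decrease $\sigma_{k,v}$. After this conditioning, each coordinate of $(\mu_v^k)_{v\in A}$ has covariance $(RR^\top+r^2I)/d$. A covariance determinant is the product of the successive conditional variances, so

$$\prod_{v\in A}\sigma_{k,v}^2\ge\det(RR^\top+r^2I).$$

Lemma 1 and $16e<e^4$ now give

$$\prod_{v\in A}\Big(\frac{4\sqrt e\,r}{\sigma_{k,v}}\Big)^d\le\Big(\frac{(16e)^{|A|}}{\det(I+RR^\top/r^2)}\Big)^{d/2}\le e^{-du_k}.$$

Multiplying over these layers gives at most $e^{-dU}\le e^{-d\lambda}$. ∎

The next lemma is deterministic. For a sequence of queries, let $u_k[t]$ be the lead of the suffix that starts at query $t$.

**Lemma 3.** *Let $m=\lfloor n/8\rfloor$. Suppose each query hits at most one pair, and $u_k[t]\le m/2$ for all $k$ and $t$. Let $I$ be an interval of queries that hits at least $m$ nodes in layer $k$. If $\sum_{j=1}^ku_j[t]<\omega$ for all $t\in I$, then*

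$$|I|\ge m\,k!\,\Big(\frac m{2\omega}\Big)^k.$$

*Proof.* We use induction on $k$. The case $k=0$ is immediate.

For $k\ge1$, cut $I$ greedily into consecutive intervals $I_1,\dots,I_N$. Each hits exactly $m$ nodes in layer $k-1$, except that the last may hit fewer. Let $a_i$ be the number of nodes that $I_i$ hits in layer $k$. We have $a_1\le u_k[\min I]\le m/2$, so $\sum_{i\ge2}a_i\ge m/2$.

Let $i\ge2$ and $t\in I_{i-1}$. The queries from $t$ to the end of $I_i$ hit at most $2m\le n/4$ nodes in layer $k-1$. Hence $u_k[t]\ge a_i$, and

$$\sum_{j<k}u_j[t]<\omega-a_i.$$

In particular, $\omega>a_i$. Expanding $\omega^k=((\omega-a_i)+a_i)^k$ shows that $ka_i(\omega-a_i)^{k-1}\le\omega^k$. The induction hypothesis therefore yields

$$|I_{i-1}|\ge\frac{m\,(k-1)!\,(m/2)^{k-1}}{(\omega-a_i)^{k-1}}\ge\frac{m\,k!\,(m/2)^{k-1}}{\omega^k}\,a_i.$$

Summing over $i\ge2$ completes the proof. ∎

### A.2 Proof of Theorem 1

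Let the algorithm make $T$ queries. We may assume $T\le nD^K$. Run it on the random network of Appendix A.1, stopping it after $T$ queries on every input. By averaging, fix the random tape so that $\mathcal G$ and success occur together with probability at least $0.49$. Put $m=\lfloor n/8\rfloor\ge n/9$.

*Success requires $m$ hits in layer $K$.* No answer depends on $g^K_v$ unless $(K,v)$ is hit. Condition on the set of hit nodes in layer $K$ and on all variables other than the unhit $g^K_v$. The output is then fixed, and the unhit vectors are still independent $N(0,I/d)$.

Suppose fewer than $m$ nodes are hit. Successful inference has error at most $1/15$ on half of the nodes, and so on some unhit node. In training, the first $d$ coordinates of $\sqrt n\,\nabla F(w)$ form a Gaussian vector with variance at least $7/(8d)$ per coordinate. By (1), either task succeeds with conditional probability at most $n2^{-d}\le0.01$.

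*Every suffix has a small lead.* A starting time and a memory state determine a strategy, so there are at most $T2^S$ such strategies. Put

$$\lambda=\frac{S+n(K+1)\ln(T+1)+\ln(100T)}d\le\frac Sd+\frac{nK}{100(K+D)},$$

where the inequality uses the hypothesis on $d$. By Lemma 2, the probability that $\mathcal G$ holds and one of these strategies has $U\ge\lambda$ is at most $0.01$.

Thus there is a network in $\mathcal G$ on which the run hits $m$ nodes in layer $K$ and every suffix has $U<\lambda$. On this network, for all $k$ and $t$,

$$u_k[t]\le\frac{144n}D+\frac Sd+\frac n{100}\le\frac m2,$$

because $D\ge C$ and $S\le cnd$. Moreover,

$$\sum_ku_k[t]<\omega:=\frac{145nK}D+\frac Sd\le\frac{146\,nK}{\min\{D,\rho\}}.$$

Lemma 3 and $K!\ge(K/e)^K$ give

$$T\ge m\Big(\frac{mK}{2e\omega}\Big)^K\ge c\,n\,(c\min\{D,\rho\})^K.\qquad∎$$

### A.3 Proof of Theorem 2

We run many independent steps from the same history and show that many layers have a large lead.

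*Preparing the scheme.* Take the score bound to be $r/32$. Abort any step that exceeds $(96/r)\theta bK$ queries, and output zeros. By Markov's inequality, the score remains at most $r/16$.

After each output $\hat h^k_v=(\hat g,\hat\mu)$, add a query to $f_k$ at $(\hat\mu/\sqrt D,0)$. On $\mathcal G$, it hits $(k,v)$ whenever the output has error at most $4r$. A step now makes at most $\theta'bK\le n/64$ queries, where $\theta'=97\theta/r$.

Fix the random tape so that the mean score conditional on $\mathcal G$ is at most $r/16$. With probability at least $1/3$, the network lies in $\mathcal G$ and has score at most $r/8$. Fix such a network and its history for now. The expected fraction of outputs with error above $4r$ is at most $1/32$.

Call a layer $k\ge1$ *regular* if both of the following hold:

- The expected fraction of its outputs with error above $4r$ is at most $1/8$.
- It receives at most $4\theta'b$ queries per step in expectation.

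Each condition fails for at most $K/4$ layers, so at least $K/2$ layers are regular.

*Covering times.* Run steps on independent batches, always from the same history. For $0\le k\le K$, let $j_k$ be the least $j$ such that $j$ steps hit at least $n/64$ nodes in layer $k$ with probability at least $1/2$. Set $j_k=\infty$ if there is no such $j$. We claim that every regular layer satisfies

$$\frac n{512\,\theta'b}\le j_k\le J:=\lceil n/b\rceil.\tag{2}$$

The lower bound is Markov's inequality for the number of queries to layer $k$.

For the upper bound, let $p_v\le b/n$ be the probability that a step outputs $\hat h^k_v$ with error at most $4r$. Then $\sum_vp_v\ge7b/8$. The expected number of nodes hit in $J$ steps is at least

$$\sum_v(1-e^{-p_vn/b})\ge0.63\,\frac nb\sum_vp_v\ge0.55\,n.$$

This number never exceeds $n$, so it is at least $n/64$ with probability above $1/2$. This proves (2).

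*Many layers are covered early.* Call a layer $k\ge1$ *early* if $j_k\le\min\{J,2j_{k-1}\}$. Assign each regular layer $k$ to the largest $k'\le k$ that is early or zero.

On the way down from $k$ to $k'$, the covering time starts at most $J$ and more than halves at each layer. By (2), at most $11+\log_2\theta'$ regular layers are assigned to the same $k'$. The number of early layers is therefore at least

$$\frac K{22+2\log_2\theta'}-1\ge\frac{cK}{\log\theta}.\tag{3}$$

*An early layer has a large lead.* Fix an early layer $k$. Cut the sequence of steps into cycles. A cycle ends with the first step by which its own queries have hit $n/64$ nodes in layer $k-1$. Since one step makes at most $n/64$ queries, a cycle hits at most $n/32$ nodes in that layer.

The cycle lengths are independent and identically distributed. Because $\lceil j_k/2\rceil\le j_{k-1}$, each length is at least $\lceil j_k/2\rceil$ with probability at least $1/2$. Except with probability $9/256$, two of the first eight cycles are this long. In that case the first $j_k$ steps hit at most $8\cdot n/32=n/4$ nodes in layer $k-1$. If cycles never end, the same conclusion is immediate.

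The first $j_k$ steps also hit $n/64$ nodes in layer $k$ with probability at least $1/2$. So the run of $J$ steps has $u_k\ge n/64$ with probability at least $1/4$. Since $D\ge C$, we have $144n/D\le n/128$. Summing over the layers in (3) and averaging over networks gives

$$\mathbb E[\mathbb 1_{\mathcal G}\,U]\ge\frac{c\,nK}{\log\theta}.\tag{4}$$

*The history must account for the lead.* Now fix the $J$ batches and let the network be random. Each of the $2^S$ possible histories defines a strategy with at most $n^2$ queries. Applying Lemma 2 to all of them and integrating the tail gives

$$\mathbb E[\mathbb 1_{\mathcal G}\,U]\le\frac{S+n(K+1)\ln(n^2+1)+1}d.$$

The same bound holds after averaging over the batches. Since $d\ge C\log^2n$ and $\theta\le n$, the terms other than $S/d$ total at most half of the right side of (4). Hence $S\ge c\,nKd/\log\theta$. ∎

## B Lower Bounds on General Graphs

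### B.1 Setting and Lemma

Choose a prime $p\in(D,2D]$ and put $\ell=\lfloor d/(16\ln p)\rfloor$, so that $e^{d/32}\le p^\ell\le e^{d/16}$. There is a linear map $E:\mathbb F_p^\ell\to\mathbb F_p^d$ with

$$\frac1d\sum_j\cos\big(2\pi E(a)_j/p\big)\le\frac12\qquad\text{for all }a\ne0.$$

Indeed, by Hoeffding's inequality a random linear map fails at a given $a$ with probability at most $e^{-d/8}$.

Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and define

$$\varphi(a)=\frac{E(a)}{p\sqrt d}\in\mathbb R^d,\qquad\psi(y)=\frac1{\sqrt d}\big(e^{2\pi i\sqrt d\,y_j}\big)_{j\le d}\in\mathbb C^d.$$

The points $\psi(\varphi(a))$ are at mutual distance at least 1. Since $\psi$ is $2\pi$-Lipschitz, any vector within $1/15$ of $\varphi(a)$ determines $a$. For integers $n_i$, linearity of $E$ gives

$$\psi\Big(\sum_i n_i\varphi(a_i)\Big)=\psi\Big(\varphi\Big(\sum_i n_ia_i\Big)\Big).$$

Draw independent uniform tables $H_k:\mathbb F_p^\ell\to\mathbb F_p^\ell$ and independent uniform labels $z^0_v\in\mathbb F_p^\ell$. Set $x_v=(\varphi(z_v^0),0)$ and

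$$f_k(y,y')=\sum_a\chi\big(16\|\psi(D!\,y)-\psi(\varphi(a))\|\big)\,\big(\varphi(H_k(a)),\varphi(a)\big).$$

The summands have disjoint supports. Each squared distance in this formula has gradient and Hessian bounded in terms of $D$ alone, so the network lies in $\mathcal F(C)$. One table entry suffices to answer an evaluation of $f_k$. We may therefore assume that every query reads a table entry or a feature.

By induction, $h^k_v=(\varphi(z^k_v),\varphi(a^k_v))$ for $k\ge1$, where

$$a^k_v=\frac{D!}{|\overline{\mathcal N}_v|}\sum_{u\in\overline{\mathcal N}_v}z^{k-1}_u,\qquad z^k_v=H_k(a^k_v).$$

The coefficient is nonzero modulo $p$. Let $\mathcal G'$ be the event that the addresses $a_v^k$ are distinct within each layer.

We analyze an equivalent way of sampling. Draw all labels $z^k_v$ independently, draw independent background tables, and overwrite the entry at $a^k_v$ with $z^k_v$, breaking ties by node order. Comparing layer by layer shows that this law agrees with the original one on $\mathcal G'$. Since the neighborhoods are distinct, $\Pr[\mathcal G']\ge1-Kn^2p^{-\ell}\ge0.99$.

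A query now hits $(k,v)$ if it reads $H_k(a_v^k)$, or reads $x_v$ when $k=0$. Write $\overline{\mathcal N}(A)=\bigcup_{v\in A}\overline{\mathcal N}_v$ and

$$V=\sum_{k=1}^K\max_t\big|\overline{\mathcal N}(A_k(t))\setminus A_{k-1}(t)\big|.$$

**Lemma 4.** *For every strategy with at most $T$ queries and every $\lambda\ge0$,*

$$\Pr[\mathcal G'\text{ and }V\ge\lambda]\le(T+1)^{n(K+1)}e^{-d\lambda/(32D)}.$$

*Proof.* Fix the background tables and a schedule with $V\ge\lambda$. Use the scripted run of Lemma 2, revealing $z^k_v$, and also $a^k_v$ if $k\ge1$, at time $\tau(k,v)$. Answer from the background tables with the revealed entries overwritten.

For each $k$, take a maximizing time $t$, and put $A=A_k(t)$ and $B=A_{k-1}(t)$. Call $v\in A$ *fresh* if $\overline{\mathcal N}_v$ contains a node outside $B$ and outside the neighborhoods of all earlier members of $A$. The neighborhoods of the fresh nodes cover $\overline{\mathcal N}(A)\setminus B$. Hence there are at least $|\overline{\mathcal N}(A)\setminus B|/D$ fresh nodes.

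The address of a fresh node contains a uniform label that is independent of all earlier revelations. Its scheduled hit therefore has conditional probability at most $p^{-\ell}\le e^{-d/32}$. Multiply over the fresh nodes of all layers and sum over schedules. ∎

### B.2 Proof of Theorem 3

(a) Put $m=\lfloor n/4\rfloor$. We may assume $T\le n2^K$, and we fix the random tape by averaging.

Successful inference determines at least half of the labels $z^K_v$. Unhit labels in layer $K$ remain uniform given the answers. So success with fewer than $m$ hits in layer $K$ has probability at most $np^{-\ell}$.

Apply Lemma 4 with $\lambda=\phi n/2$ to all $T2^S$ pairs of a starting time and a state. By the hypotheses on $d$ and $S$, the total probability is at most $0.01$. Hence there is a network in $\mathcal G'$ whose run hits $m$ nodes in layer $K$ and satisfies

$$|\overline{\mathcal N}(A_k(I))\setminus A_{k-1}(I)|\le\phi n/2$$

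for every interval $I$ and every $k\ge1$. Here $A_k(I)$ is the set of nodes that $I$ hits in layer $k$.

If $|A_k(I)|\ge m$, apply the expansion hypothesis to a subset of $A_k(I)$ of size $\min\{|A_k(I)|,2m\}$. This gives

$$|A_{k-1}(I)|\ge\min\{|A_k(I)|,2m\}+\phi n/2.$$

Let $j=\lceil1/(2\phi)\rceil\le1/\phi$. An interval that hits $m$ nodes in layer $k\ge j$ therefore hits $2m$ nodes in layer $k-j$. It splits into two intervals that each hit $m$ nodes in that layer. Repeating this produces $2^{\lfloor K/j\rfloor}$ disjoint intervals of length at least $m$. Thus $T\ge m\,2^{\lfloor\phi K\rfloor}$.

(b) Every column of $M$ sums to $D$. In the setting of Lemma 1, its first claim therefore gives $|\overline{\mathcal N}(A)\setminus B|\ge|A|/2$. Hence $V\ge U/2$, and Lemma 4 yields the conclusion of Lemma 2 with $d/(64D)$ in the exponent.

An output with error at most $4r<1/15$ determines $a^k_v$, so one added query turns it into a hit. The proof in Appendix A.3 now applies with $\mathcal G'$ in place of $\mathcal G$. ∎

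## C Analysis of the Algorithms

### C.1 Proof of Proposition 1

Let $N_k$ and $B_k$ count the queries and the blocks in layer $k$. We have $N_K=n$ and $B_K=\lceil n/s\rceil$. For $k\ge1$,

$$N_{k-1}\le\min\{DN_k,\,nB_k\},$$

and for $k\ge2$ we have $B_{k-1}\le\lceil n/s\rceil B_k$. Thus $N_{K-j}\le n\min\{D,\lceil n/s\rceil\}^j$. The base is at least 2, so summing over $j$ gives the query bound. Only one block per layer is active at a time, which gives the memory bound.

On the hard networks, an input error of $r/\sqrt D$ does not affect any output. Hence $O(\log(nd))$ bits per coordinate suffice for the accumulators, including the extra one that averages the outputs in training. Node indices take $O(sK\log n)$ further bits. ∎

### C.2 Proof of Proposition 2

Start from $\tilde h^k_v=0$. In every iteration and every layer $k$, draw a uniform node $v$ and a uniform $u\in\overline{\mathcal N}_v$. Then set

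$$\tilde h^k_v\leftarrow(1-\beta)\tilde h^k_v+\beta f_{k-1}(\tilde h^{k-1}_u),$$

using $x_u$ in place of $f_{k-1}(\tilde h^{k-1}_u)$ when $k=1$. This is the GraphFM-IB feature update with one sample from the closed neighborhood. Take $\beta=c/(D\log(nK))$, and run $K$ phases of $\Delta=\lceil Cn\log D/\beta\rceil$ iterations each.

Suppose layer $k-1$ returns exact embeddings from the start of phase $k$ onward. After $N$ further updates, the error of $\tilde h^k_v$ relative to its true aggregated input is

$$(1-\beta)^Ne_0+\sum_{i=1}^N\beta(1-\beta)^{N-i}\zeta_i.$$

Here $\|e_0\|\le6$, and $\zeta_i$ is the true embedding of the sampled neighbor minus the neighborhood mean. The $\zeta_i$ are independent and centered, with norm at most 6. Their squared weights sum to at most $\beta$.

Independent centered vectors with $\|X_i\|\le b_i$ satisfy

$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2\sum_ib_i^2}\Big)$$

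(Pinelis, 1994). By a union bound, all the weighted sums above have norm at most $r/(2\sqrt D)$ with probability at least $0.95$. By the Chernoff bound, every entry is updated at least $\Delta/(2n)$ times per phase with probability at least $0.95$. The first error term is then also at most $r/(2\sqrt D)$ from the end of phase $k$ onward.

On these two events, induction on $k$ gives $f_k(\tilde h^k_v)=h^k_v$ for all $v$ from the end of phase $k$ onward. The updates make $K^2\Delta$ queries, and evaluating the final embeddings takes $nK$ more. The total is $O(nDK^2\log D\log(nK))$. ∎
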